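# How near is the winner of a rank aggregation?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the MEDRANK algorithm of Fagin, Kumar, and Sivakumar, each of $m$ voters projects $n$ database points on a random line and ranks them by closeness to the query. The point with the best median rank wins. The original $(1+\epsilon)$-approximation guarantee was withdrawn in a corrigendum. We determine how good the winner really is. For large $n$ and odd $m\le n$, the approximation ratio achieved with probability $3/4$, in the worst case over Euclidean databases of any dimension, is
$$\exp\big(\Theta(m^{-1/4}\log n+\log m)\big).$$
With the proposed $\Theta(\log n)$ voters this is $\exp(\Theta(\log^{3/4}n))$. It is polylogarithmic with $\log^4 n$ voters, and it becomes polynomial as $m$ approaches $n$.

We then ask which aggregation function should have been used. With $C\log^2 n$ voters, for a suitable constant $C$, the *product* of the ranks gives an $O(\log n)$-approximation with high probability in every dimension. A truncated product achieves this while reading only the entries that MEDRANK reads. With this many voters or more, no symmetric monotone function of the ranks does better by more than a constant factor, even in the plane.

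## 1. INTRODUCTION

Given a database $D$ of $n$ points in a Euclidean space and a query $q$, we would like to find a point of $D$ that is almost as close to $q$ as the nearest one. Fagin, Kumar, and Sivakumar [6] proposed to hold an election. Following Kleinberg [11], each of $m$ voters projects the data on a random line. The voter then ranks the points by how close their projections are to that of $q$. The algorithm MEDRANK reads the $m$ lists in parallel from the top, and stops when some point has appeared in more than half of them. This point has the best median rank, and the number of accesses used to find it is instance optimal in the sense of [7].

Theorem 4 of [6] asserted that $O(\epsilon^{-2}\log n)$ voters make the winner a $(1+\epsilon)$-approximate nearest neighbor. Andoni discovered that this is wrong. A point can beat another in most of the lists and still have the worse median rank. The corrigendum [1] recovers the guarantee by taking the median of the *projected distances* in place of the ranks. Later methods with provable guarantees, such as [8, 10], also use the projected values, through buckets of prescribed widths.

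This leaves two questions about the election itself. How far from the query can the median-rank winner be? And what is the best way to score a point by its ranks? We know of no earlier work that answers either. The difficulty is that the rank of a point depends on all the other points, and an adversary can place these so as to stretch or compress each voter's scale.

### 1.1 The median

Call a point *$c$-far* if it is at least $c$ times as far from $q$ as the nearest neighbor. Let $m$ be odd, and let $c$ lie between a sufficiently large power of $m\log n$ and a sufficiently small power of $n$. We show that the worst-case probability that the winner is $c$-far is
$$\Theta\left(\min\left\{1,\ \frac{1}{\sqrt m}\Big(\frac{\log n}{\log c}\Big)^2\right\}\right).$$
In particular, with $\Theta(\log n)$ voters the winner can be $n^{\Omega(1)}$-far with probability $\Omega(1/\sqrt{\log n})$.

The square has the following explanation. Write $c=n^{1/k}$. There is room for about $k$ widely separated scales of ranks. Also, among $n$ far points, one may be lucky in about $k$ prescribed lists. Such a point wins if the median rank of the nearest neighbor falls within $k$ lists of a jump between two scales. Since the position of the median fluctuates by about $\sqrt m$ lists, this can be arranged with probability about $k^2/\sqrt m$.

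The same fluctuation also protects the algorithm. With very many voters the adversary knows where the median will fall, and can force a ratio of $\Omega(\sqrt m)$ in the plane, for $m\le n$. Together these bounds give the formula in the abstract (Theorem 8).

### 1.2 Product vs. median

Suppose that MEDRANK halts at depth $\ell$. Give every unread entry the rank $(\ell+1)^2$, and elect the point whose ranks have the smallest product. We call this algorithm PRODRANK. It makes exactly the same accesses as MEDRANK. We show that with $C\log^2 n$ or more voters it returns an $O(\log(\ell+1))$-approximate nearest neighbor with probability $1-1/n$ (Theorem 5). The untruncated product gives $O(\log n)$. With $\Theta(\log^2 n)$ voters, the ratio of the median is $\exp(\Theta(\sqrt{\log n}))$.

The logarithm cannot be avoided. We construct a planar database in which all points but the nearest neighbor are $\Omega(\log n)$-far. With $\ln^2 n$ or more voters, the sorted ranks of one far point are, with high probability, entry by entry at least as good as those of the nearest neighbor (Theorem 9). This defeats every symmetric monotone aggregation function, including Borda's rule, reciprocal rank fusion [5], and every quantile (the MINFREQ parameter of [6]).

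Products of ranks are familiar in the analysis of gene expression [3]; what is new here is their geometric guarantee. Approximation ratios of voting rules have also been studied for metric preferences [2] and linear utilities [9]. Those works optimize the total cost or welfare of an adversarial electorate, whereas our voters are random and our objective is the distance to the query.

### 1.3 Organization

Section 2 proves a dimension-free inequality for the number of points in a random slab, derives both upper bounds from it, and describes PRODRANK. Section 3 constructs the hard databases. Section 4 concludes.

## 2. FRAMEWORK AND ALGORITHMS

### 2.1 Preliminaries

Let $n\ge2$ and $q\notin D$. We translate and scale so that $q=0$ and a nearest neighbor $w$ has $\|w\|=1$. Thus $x$ is $c$-far if $\|x\|\ge c$. Several objects of $D$ may occupy the same point.

A voter is a standard Gaussian vector $g$, and different voters are independent. The voter sorts $D$ by increasing $p(y)=|\langle y,g\rangle|$, breaking ties arbitrarily. Normalizing $g$, as in [6], would not change the list. We write $r(y)\in\{1,\dots,n\}$ for the rank of $y$. When discussing medians we take $m$ odd, put $M=(m+1)/2$, and let $\mathrm{medrank}(y)$ be the $M$-th smallest of the $m$ ranks of $y$.

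Let $\mathrm{err}(n,m,c)$ be the supremum, over all dimensions and all $n$-point databases, of the probability that some point of minimum median rank is $c$-far. The *approximation ratio* of MEDRANK is
$$\rho(n,m)=\inf\{c\ge1:\mathrm{err}(n,m,c)\le1/4\}.$$

We write $H_T=\sum_{j\le T}1/j\ge\ln(T+1)$. We use Hoeffding's inequality and the following Chernoff bounds for a binomial variable $X$. If its mean is at least $\lambda$, then $\Pr[X\le\lambda/2]\le e^{-\lambda/8}$. If its mean is at most $\lambda$, then $\Pr[X\ge2\lambda]\le e^{-\lambda/3}$, and $\Pr[X\ge k]\le(e\lambda/k)^k$ for $k\ge\lambda$.

The next facts are standard; part (c) is an angle computation of the kind used in [11].

**LEMMA 1.** *For $x\ne0$, any $y$, and $t>0$:*

*(a) $\Pr[p(x)\le t]\le t/\|x\|$;*

*(b) $\Pr[p(x)>t\|x\|]\le\min\{t^{-2},e^{-t^2/2}\}$;*

*(c) $\Pr[p(x)\le p(y)]\le\|y\|/\|x\|$.*

PROOF. Parts (a) and (b) hold because $\langle x,g\rangle$ is normal with variance $\|x\|^2$. For (c), assume $\|y\|<\|x\|$. The event says that $\langle x+y,g\rangle\langle x-y,g\rangle\le0$. Its probability is the angle between $x+y$ and $x-y$, divided by $\pi$. Each of these vectors makes an angle of at most $\arcsin(\|y\|/\|x\|)\le\frac\pi2\|y\|/\|x\|$ with $x$. $\square$

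### 2.2 Counting points in a random slab

A distant point is much more likely to fall in a wide slab around the origin than in a narrow one. We need the corresponding statement for the *number* of points, with good probability. Expectations do not suffice, since they may be carried by rare voters who see huge clusters. We compare each point only with points of smaller norm, and pay a harmonic sum. A similar charging scheme is used for random partitions in [4].

**LEMMA 2.** *Let $F$ be a finite collection of points of norm at least $R>0$, and let $N(t)$ be the number of $y\in F$ with $p(y)\le t$. For all $u>0$, $K\ge1$, and integers $T\ge1$,*
$$\Pr\big[N(R)\le T\ \text{ and }\ N(R)<K\,N(u)\big]\le\frac{5KuH_T}{R}.$$

PROOF. Put $v=R/3$. We may assume $u\le v$, since otherwise the bound exceeds 1. Let $\phi(a)=1/a$ for $1\le a\le T$, and $\phi(a)=0$ for $a>T$ or $a=0$. This function is nonincreasing on the positive integers. List $F$ as $y_1,y_2,\dots$ by nondecreasing norm, and let $N_j(t)$ count the $i\le j$ with $p(y_i)\le t$.

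Fix $j$ and write $g=h+\xi y_j/\|y_j\|^2$, where $h\perp y_j$. Then $\xi=\langle y_j,g\rangle$ is normal with variance $\|y_j\|^2$ and is independent of $h$. For $i\le j$ we have $|\langle y_i,g\rangle-\langle y_i,h\rangle|\le|\xi|$. Let $B\ge1$ be the number of $i\le j$ with $|\langle y_i,h\rangle|\le2v$; it depends only on $h$. Whenever $|\xi|\le v$,
$$1\le N_j(v)\le B\le N(R).$$
Since $v\le\|y_j\|$, the density of $\xi$ varies by a factor of at most $\sqrt e$ on $[-v,v]$. Therefore
$$
\begin{aligned}
\mathbf E\big[\mathbf 1_{p(y_j)\le u}\,\phi(N(R))\big]
&\le\Pr[|\xi|\le u]\ \mathbf E\phi(B)\\
&\le\sqrt e\,\frac uv\Pr[|\xi|\le v]\ \mathbf E\phi(B)\\
&\le\sqrt e\,\frac uv\ \mathbf E\big[\mathbf 1_{p(y_j)\le v}\,\phi(N_j(v))\big].
\end{aligned}
$$
As $j$ runs through the indices with $p(y_j)\le v$, the number $N_j(v)$ takes the values $1,2,\dots,N(v)$ in turn. Summing over $j$ thus gives
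$$\mathbf E[N(u)\,\phi(N(R))]\le3\sqrt e\,uH_T/R\le5uH_T/R.$$
On the event in the lemma, $N(u)\phi(N(R))>1/K$. Markov's inequality finishes the proof. $\square$

### 2.3 A guarantee for the median

**THEOREM 3.** *If $m$ is odd and $c^{1/6}\ge\max\{m^2,5H_n\}$, then*
$$\mathrm{err}(n,m,c)=O\left(\frac1{\sqrt m}\Big(1+\frac{\ln n}{\ln c}\Big)^2\right).$$

PROOF. Put $K=c^{1/6}$ and $k=\lceil2\ln n/\ln K\rceil$. We may assume $k\le m/4$, since otherwise the bound is trivial. Let $P$ consist of the $s$ points of norm less than $K^4$, and let $N(\cdot)$ count the points of $F=D\setminus P$ as in Lemma 2.

Call a voter *regular* if
$$p(w)\le K,\qquad p(y)\le K^5\text{ for all }y\in P,\qquad N(K^4)\ge K\,N(K).$$
By Lemma 1(b) and Lemma 2 with $T=n$, these conditions fail with probability at most $K^{-2}$, $ne^{-K^2/2}$, and $5H_n/K^2$, respectively. Each bound is at most $1/K$. So all voters are regular, except with probability $3/m$.

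Call a voter *lucky* for a $c$-far point $x$ if $p(x)\le K^5$. This has probability at most $1/K$. The probability that some $c$-far point has more than $k$ lucky voters is at most
$$n(m/K)^{k+1}\le nK^{-(k+1)/2}\le K^{-1/2}\le1/m.$$

Let $Z_i$ be the value of $N(K)$ for voter $i$, and let $Z_{(1)}\le\dots\le Z_{(m)}$ be these values in sorted order. A regular voter $i$ has $r(w)\le s+Z_i$. If this voter is not lucky for $x$, it also has $r(x)\ge1+s+KZ_i$. Hence, except with probability $4/m$, every $c$-far point $x$ satisfies
$$\mathrm{medrank}(w)\le s+Z_{(M)},\qquad\mathrm{medrank}(x)\ge1+s+KZ_{(M-k)}.$$
So a $c$-far point can win only if $Z_{(M)}>KZ_{(M-k)}$.

In that case, some threshold $t\in\{0,1,K,K^2,\dots\}$ with $t<n$ satisfies $Z_{(M-k)}\le t<Z_{(M)}$. The number of $i$ with $Z_i\le t$ then lies in $\{M-k,\dots,M-1\}\subseteq[m/4,m/2]$. For a fixed $t$ this number is binomial. By Stirling's formula, a binomial variable with $m$ trials takes a given value $j\in[m/4,m/2]$ with probability at most
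$$\sqrt{m/(2\pi j(m-j))}\le2/\sqrt m,$$
whatever its success probability. There are at most $2+\ln n/\ln K$ thresholds, so
$$\mathrm{err}(n,m,c)\le\frac4m+\Big(2+\frac{\ln n}{\ln K}\Big)\frac{2k}{\sqrt m}.\qquad\square$$

### 2.4 A guarantee for the product

For $1\le T\le n$, the *truncated rank* of $y$ is $r(y)$ if $r(y)\le T$, and $(T+1)^2$ otherwise. Let $\Pi_T(y)$ be the product of the $m$ truncated ranks of $y$. It can be computed from the top $T$ entries of the lists, and $\Pi_n$ is the ordinary product.

We first show that every far point has a rival that beats it by a constant *factor* for nearly all voters who rank it within depth $T$. The rival need not be $w$, which may spend half its time just behind a large cluster of equally near points.

**LEMMA 4.** *Let $A=200$, let $1\le T\le n$, and let $x\in D$ have norm at least $A^5H_T$. There is a point $y\in D$ with $\|y\|\le A$ such that*
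$$\Pr\Big[r(x)\le T\ \text{ and }\ r(y)>\big(1-\tfrac1{8A}\big)r(x)\Big]\le\frac1{10}.$$

PROOF. Put $R=A^3H_T$. Let $P$ consist of the $s$ points of norm less than $R$, and let $P_0\subseteq P$ consist of those of norm at most $A$. Let $N(\cdot)$ count the points of $D\setminus P$. If $|P_0|\le s/2$, put $Y=w$. Otherwise choose $Y$ uniformly from $P_0$, independently of the voter. Consider the following five events.

1. At most $(1-\frac1{2A})s$ points of $P$ are ahead of $Y$.
2. $p(Y)\le A^2$.
3. At least $(1-\frac1{4A})s$ points of $P$ are ahead of $x$.
4. $p(x)>R$.
5. Either $N(R)>T$ or $N(R)\ge2N(A^2)$.

We claim that the first event fails with probability at most $4/A$. Suppose $|P_0|\le s/2$. By Lemma 1(c), each point of $P\setminus P_0$ is ahead of $w$ with probability at most $1/A$. By Markov's inequality, at most $s/4$ of them are ahead of $w$, except with probability $4/A$. Then at most $3s/4$ points of $P$ are ahead of $w$. Now suppose $|P_0|>s/2$. For each fixed voter, the number of points of $P_0$ that are not ahead of $Y$ is uniform on $\{1,\dots,|P_0|\}$. It exceeds $|P_0|/A>s/(2A)$, except with probability $1/A$. This proves the claim.

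Events 2 and 4 each fail with probability at most $1/A$, by Lemma 1. Each point of $P$ is behind $x$ with probability at most $A^{-2}$, so event 3 fails with probability at most $4/A$. Event 5 fails with probability at most $10/A$, by Lemma 2. The total is $20/A=1/10$.

Suppose that all five events hold and $r(x)\le T$. Then
$$r(x)\ge B:=1+\big(1-\tfrac1{4A}\big)s+N(R).$$
In particular $N(R)\le T$, so $N(A^2)\le N(R)/2$. Since $B\le2s+N(R)$, we obtain
$$r(Y)\le1+\big(1-\tfrac1{2A}\big)s+\tfrac12N(R)=B-\frac s{4A}-\frac{N(R)}2\le\big(1-\tfrac1{8A}\big)B.$$
So the required inequality holds for the random point $Y$, and hence for one of its values. $\square$

**THEOREM 5.** *There is an absolute constant $C$ such that the following holds for every $n$-point Euclidean database and every $m\ge C\ln^2n$. Let $\ell$ be the depth at which MEDRANK halts. With probability at least $1-1/n$, simultaneously for all $T$ with $\ell\le T\le n$, every minimizer of $\Pi_T$ is a $C\ln(T+1)$-approximate nearest neighbor.*

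PROOF. Fix any $T\le n$ and any $x\in D$ with $\|x\|\ge A^5H_T$, and take $y$ from Lemma 4. Put $k=m/(64000\ln(T+1))$. Consider two statements.

(i) At most $m/5$ voters have both $r(x)\le T$ and $r(y)>(1-\frac1{1600})r(x)$.

(ii) Fewer than $k$ voters put $x$ ahead of $y$.

By Hoeffding's inequality, (i) fails with probability at most $e^{-m/50}$. By Lemma 1(c), the expected number of voters in (ii) is at most $m/(A^4\ln(T+1))\le k/e^2$. So (ii) fails with probability at most $e^{-k}$. For large $C$ the two failure probabilities sum to at most $n^{-3}$. Hence, with probability at least $1-1/n$, both statements hold for all pairs $(T,x)$. Assume that they do.

Let $T\ge\ell$, and suppose that $x$ minimizes $\Pi_T$ and has norm at least $A^5H_T$. The winner of MEDRANK has rank at most $T$ in more than half the lists, so its value of $\Pi_T$ is less than $(T+1)^{3m/2}$. The same is then true of $x$. It follows that $r(x)\le T$ in more than $m/4$ lists.

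By (i), at least $m/20$ of these lists have $r(y)\le(1-\frac1{1600})r(x)$. Each contributes at least $1/1600$ to $\ln\Pi_T(x)-\ln\Pi_T(y)$. A list contributes negatively only if it puts $x$ ahead of $y$, and then it contributes at least $-2\ln(T+1)$. By (ii),
$$\ln\Pi_T(x)-\ln\Pi_T(y)>\frac m{32000}-2k\ln(T+1)=0.$$
This contradicts the choice of $x$. Finally, $A^5H_T\le C\ln(T+1)$ for large $C$. $\square$

### 2.5 Summary of the algorithm

Taking $T=\ell$ gives the algorithm below. Its pre-processing and its access to the lists are those of MEDRANK. It keeps one more number for each object that it has seen.

**Algorithm PRODRANK**

```
T = 0; S = empty set
repeat
    T = T + 1
    for 1 <= i <= m do:
        let y be the T-th object in the list of voter i
        if y is not in S, add it, with f[y] = 0 and s[y] = 0
        f[y] = f[y] + 1;  s[y] = s[y] + ln T
    end-for
until some y in S has f[y] > m/2
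output the y in S with the largest 2 f[y] ln(T+1) - s[y]
```

## 3. HARD DATABASES

### 3.1 Setup

In all our databases $w=(1,0)$ is the only point that is not $c$-far. So the algorithm fails as soon as $w$ loses.

Let $\tau=g_2/g_1$. Its law $\mu$ is the Cauchy distribution, with density $1/(\pi(1+\tau^2))$. To an interval $I$ with center $t$ and half-length $\delta$ we associate the point $y_I=(-t,1)/\delta$. Then
$$\|y_I\|\ge1/\delta,\qquad p(y_I)=|g_1|\,|\tau-t|/\delta,\qquad p(w)=|g_1|.$$
Thus $y_I$ is ahead of $w$ exactly when $\tau\in I$. Here and below we ignore events of probability zero. In the planar constructions we divide all values of $p$ by $|g_1|$, which does not affect the ranks.

We use many copies of the same point. For any fixed $m$, the copies may be moved slightly apart, at an arbitrarily small cost in probability.

### 3.2 Few voters

**PROPOSITION 6.** *Let $m$ be odd, and let $k$ and $c$ be integers with $1\le k\le21m^{1/4}$ and $c\ge10^6m^2$. If $n\ge c^{11k}$, then*
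$$\mathrm{err}(n,m,c)\ge\theta/3,\qquad\text{where }\theta=\min\{1,\ k^2/(400\sqrt m)\}.$$

PROOF. *The database.* Put $n'=c^{5k}$ and work in $\mathbf R^2\times\mathbf R^{n'}$. Besides $w$, we include the $n'$ *challengers*, which are the coordinate vectors of $\mathbf R^{n'}$ multiplied by $c$. The remaining points lie in the plane and form $k$ *levels*.

The variable $U=1-\mu([-|\tau|,|\tau|])$ is uniform on $[0,1]$. Put
$$z_0=\min\{1/4,m^{-1/2}\},\qquad z=\min\{z_0,\ k^2/(400m)\},\qquad u_j=\tfrac12-z+\frac{2z(j-1)}k$$
for $1\le j\le k$. We have $U>u_j$ exactly when $|\tau|<t_j$, where $t_j=\cot(\pi u_j/2)<3$. To form level $j$, cut $[-t_j,t_j]$ into $Q=3c^4$ equal intervals $I$, of half-length $\delta_j\le c^{-4}$. Include
$$W_j=(n'+1)(Q+1)^{j-1}$$
copies of each $y_I$.

Counting $w$ and the challengers, there are exactly $W_j$ points before level $j$. The total is $(n'+1)(Q+1)^k\le c^{11k}$. We reach $n$ by adding points so remote that they come last in all lists, except with arbitrarily small probability.

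*Regular voters.* Call a voter *regular* if $|g_1|\ge1/c$ and, for every $j$, the value $\tau$ is at distance at least $\delta_j/c$ from the centers of level $j$, and $|\tau|\notin[t_j,t_j+1/c]$. The density of $\mu$ is at most $1/\pi$. So a voter is irregular with probability at most $(1+6k/\pi+2k/\pi)/c\le4k/c$.

For a regular voter, all points of all levels have $p\ge c^{-2}$. If also $U<u_j$, then all points of levels $j,\dots,k$ have $p>c^2$. Write $p(x)=c|g_x|$ for a challenger $x$, where $g_x$ is the corresponding coordinate of $g$. For a regular voter and any $j$, we conclude that

- if $U>u_j$, then $r(w)>W_j$;
- if $U<u_j$ and $|g_x|\le c$, then $r(x)\le W_j$;
- if $|g_x|<c^{-3}$, then $r(x)\le n'+1\le W_j$.

*The median falls near a jump.* Let $U_1,\dots,U_m$ be the values of $U$ for the $m$ voters. Let $\mathcal E$ be the event that, for some $j$, the number $S$ of voters with $U_i<u_j$ satisfies $M-k\le S\le M-1$.

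The median $U_{(M)}$ has a symmetric unimodal density and variance $1/(4(m+2))$. So $G(t)=\Pr[|U_{(M)}-\frac12|<t]$ is concave, with $G(0)=0$ and $G(1/2)=1$. We have $G(z_0)\ge1/2$, by concavity if $z_0=1/4$ and by Chebyshev's inequality otherwise. Hence $G(z)\ge z/(2z_0)\ge\theta/2$.

Condition on $U_{(M)}=u$, where $|u-\frac12|<z$, and let $u_j$ be the largest threshold below $u$. Then $u>1/4$ and $u-u_j\le2z/k\le k/(200m)$. The $M-1$ smaller values are distributed as independent uniform points of $[0,u]$. The expected number of them in $[u_j,u)$ is at most $k/100$. With probability at least $0.99$ there are fewer than $k$, and then $\mathcal E$ holds. Thus $\Pr[\mathcal E]\ge0.495\,\theta$.

*Some challenger is lucky.* Fix the planar coordinates of all voters so that all are regular and $\mathcal E$ holds, with index $j$. Since $S<M$, we have $\mathrm{medrank}(w)>W_j$. Select $M-S\le k$ voters with $U_i>u_j$. Call a challenger $x$ *lucky* if $|g_x|<c^{-3}$ for the selected voters and $|g_x|\le c$ for all the others. A lucky challenger has rank at most $W_j$ in at least $M$ lists, so it strictly beats $w$.

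The challengers are lucky independently, each with probability at least
$$(c^{-3}/2)^k(1-c^{-2})^m\ge c^{-4k}/2.$$
So none is lucky with probability at most $\exp(-c^k/2)\le2/c$. Altogether, $w$ loses with probability at least $0.495\,\theta-(4km+2)/c$. Our assumptions on $k$ and $c$ give $(4km+2)/c\le\theta/10$, which leaves more than $\theta/3$. $\square$

### 3.3 Many voters

**PROPOSITION 7.** *Let $c\ge2$ be an integer, and let $m$ be odd with $10^4c^2\le m\le n$. Then $\mathrm{err}(n,m,c)>1/2$, even for planar databases.*

PROOF. Put $\eta=1/(100c)$, and choose $t\in[1,2]$ with $\mu([-t,t])=\frac12+\eta$. Cut $[-t,t]$ into $1000c^2$ equal intervals $I$, of half-length $\delta\le1/(500c^2)$. The database consists of $w$, the point $x=(0,c)$, two copies of each $y_I$, and enough copies of $2x$ to make $n$ points. The copies of $2x$ are always behind $x$.

When $|\tau|<t$ we have $r(w)\ge3$. This has probability $\frac12+\eta$. On the other hand, $r(x)\le2$ whenever $x$ is ahead of every $y_I$. This happens in two disjoint cases.

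First, suppose $|\tau|\ge t+\eta$. Then $p(y_I)\ge(|\tau|-t)/\delta\ge\eta|\tau|/(3\delta)>c|\tau|=p(x)$. This case has probability at least $\frac12-2\eta$.

Second, suppose that $|\tau|<1/(2c)$ and that $\tau$ is farther than $\delta/2$ from every center. Then $p(x)<1/2<p(y_I)$. These values of $\tau$ have total length at least $1/(2c)-2\delta\ge1/(3c)$, and the density there exceeds $1/4$. So this case has probability at least $1/(12c)>3\eta$.

Thus each of the events $r(w)\ge3$ and $r(x)\le2$ has probability at least $\frac12+\eta$. By Hoeffding's inequality, each occurs in a majority of the lists, except with total probability $2e^{-2m\eta^2}\le2e^{-2}<1/2$. When both do, $x$ strictly beats $w$. $\square$

### 3.4 The approximation ratio of the median

**THEOREM 8.** *Let $n$ be sufficiently large and let $m$ be odd.*

*(a) There is an absolute constant $C$ such that, for $(m\ln n)^C\le c\le n^{1/C}$,*
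$$\mathrm{err}(n,m,c)=\Theta\left(\min\left\{1,\ \frac1{\sqrt m}\Big(\frac{\ln n}{\ln c}\Big)^2\right\}\right).$$

*(b) If $m\le n$, then $\ln\rho(n,m)=\Theta(m^{-1/4}\ln n+\ln m)$.*

PROOF. (a) The upper bound is Theorem 3. For the lower bound, apply Proposition 6 with $\lceil c\rceil$ in place of $c$ and
$$k=\min\big\{\lfloor\ln n/(11\ln\lceil c\rceil)\rfloor,\ \lceil20m^{1/4}\rceil\big\}.$$
For large $C$, the hypotheses of both results hold.

(b) For the upper bound, take
$$c=\max\{m^{12},\ (5H_n)^6,\ n^{C_1/m^{1/4}}\}.$$
Theorem 3 gives $\mathrm{err}(n,m,c)=O((m^{-1/4}+1/C_1)^2)$. This is at most $1/4$ when $C_1$ is a large constant and $m$ exceeds a constant $m_0$. The logarithm of $c$ has the required order, because $\ln\ln n=O(m^{-1/4}\ln n+\ln m)$, as one sees by treating $m\ge\ln n$ and $m<\ln n$ separately.

For $m\le m_0$, take $c=4mn$. By Lemma 1(c), with probability at least $3/4$ the point $w$ is ahead of every $c$-far point in every list. It then has a strictly better median rank than each of them.

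For the lower bound, put $k=\lceil20m^{1/4}\rceil$ and $c=\lfloor n^{1/(11k)}\rfloor$. If $c\ge10^6m^2$, then Proposition 6 applies with $\theta=1$ and gives $\rho(n,m)\ge c$. Here $\ln c$ is both $\Omega(m^{-1/4}\ln n)$ and at least $\ln m$. Otherwise $m^{-1/4}\ln n=O(1+\ln m)$. Since $n$ is large, so is $m$, and Proposition 7 gives $\ln\rho(n,m)\ge\ln\lfloor\sqrt m/100\rfloor=\Omega(\ln m)$. $\square$

### 3.5 All symmetric monotone functions

Say that $x$ *dominates* $w$ if, for every $j\le m$, the $j$-th smallest rank of $x$ is at most the $j$-th smallest rank of $w$, with strict inequality for at least one $j$.

**THEOREM 9.** *There is a constant $\gamma>0$ such that, for all sufficiently large $n$, there is an $n$-point database in the plane with the following properties. Every point other than $w$ is $(\gamma\ln n)$-far. For each $m\ge\ln^2n$, with probability at least $1-1/n$, one of these points dominates $w$.*

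*On this event, every symmetric nondecreasing function of the $m$ ranks has a $(\gamma\ln n)$-far minimizer. If the function is strictly increasing in each argument, then all its minimizers are $(\gamma\ln n)$-far.*

The dominating point will be $x=(0,c)$, where $c=\gamma\ln n$. For about a $1/c$ fraction of the voters, $x$ is first and $w$ is far down the list. For most other voters, $x$ is behind $w$, but the two ranks lie in a common band of values. We spread the voters over enough bands that each band receives much less than a $1/c$ fraction.

PROOF. *The database.* Choose an integer $h$ with $96c\le2^h<192c$. The *pieces of index $0$* are $[1/c,1]$ and $[-1,-1/c]$. For $1\le i\le h$, the *pieces of index $i$* are $[2^{i-1},2^i]$ and $[-2^i,-2^{i-1}]$. The density of $\mu$ varies by a factor of at most 4 on each piece.

We maintain a family of *active* intervals, initially empty, through stages $i=0,\dots,h$. In stage $i$ we first activate the two pieces of index $i$. We then put $\alpha=2^{i-h-1}$ and $K=4^i$, and perform $8/\alpha$ steps. The steps of all stages are numbered consecutively by $j=1,\dots,L$, and $W_1=1$.

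In step $j$ we do the following to every active interval $J$. Remove its middle part, of length $\alpha|J|$, and let the two outer parts be active in place of $J$. Cut the removed part into $K$ equal intervals $I$, and put $W_j$ copies of each $y_I$ into the database. At the end of the step, set $W_{j+1}=(K+1)W_j$.

Let $C_j$ be the union of the parts removed in step $j$, and put $B=W_{L+1}+1$. Finally add $w$, $x$, and at least $B$ copies of $2x$.

We have $L=\sum_i2^{h-i+4}\le32\cdot2^h$ and
$$\log_2W_{L+1}\le\sum_i2^{h-i+4}(2i+1)\le96\cdot2^h.$$
There are never more than $2(h+1)2^L$ active intervals. So the construction needs $2^{O(c)}$ points. This is at most $n$ for small $\gamma$, and we make up the difference with further copies of $2x$.

*Measures.* We claim that the active intervals have total $\mu$-measure at most $2^{1-i}$ at the start of stage $i$, after activation, and at most $2^{-1-i}$ at its end. Each step removes a fraction between $\alpha/4$ and $4\alpha$ of their measure. So a stage multiplies the measure by at most $e^{-2}<1/4$. The pieces of index $i$ together have measure at most $2^{-i}$. The claim follows by induction.

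Consequently $\mu(C_j)\le4\cdot2^{-h}$ for all $j$. Let $E$ be the union of the final active intervals with $\{|\tau|>2^h\}$. Then $\mu(E)\le2\cdot2^{-h}$, and so
$$\mu(C_j\cup E)\le\frac1{16c}.\tag{1}$$
The sets $C_1,\dots,C_L$, $E$, and $(-1/c,1/c)$ partition the line.

*Ranks.* Consider a point $y_I$ created from $J$ in stage $i$, where $I$ has center $t$ and half-length $\delta=2^{-i-h-2}|J|$. Since $|J|\le2^i$, we have $1/\delta\ge2^{h+2}\ge2c$. In particular $y_I$ is $c$-far.

If $\tau\notin J$, then $|\tau-t|\ge|J|/4$, so $p(y_I)\ge2^{i+h}>2c|t|$. Also $p(y_I)\ge2c|\tau-t|$. Averaging these two bounds gives $p(y_I)>c|\tau|=p(x)$. Thus $y_I$ can be ahead of $x$ only if $\tau\in J$.

It follows that at most $W_{j+1}-W_j$ points of step $j$ are ahead of $x$. None are ahead of $x$ if $\tau$ was removed in an earlier step, or if $|\tau|<1/c$. The copies of $2x$ are always behind $x$. Therefore

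- $r(x)\le B$ always;
- if $\tau\in C_j$, then $r(w)\ge W_j+1$ and $r(x)\le W_{j+1}+1$;
- if $|\tau|<1/c$, then $r(x)=1$;
- if $|\tau|<1/(2c)$, then the copies of $2x$ are ahead of $w$, so $r(w)>B$.

*Domination.* The last case has probability $\frac2\pi\arctan\frac1{2c}\ge\frac1{4c}$. By the Chernoff bounds and (1), more than $m/(8c)$ voters have $|\tau|<1/(2c)$, and for every $j$ fewer than $m/(8c)$ voters have $\tau\in C_j\cup E$. The probability of an exception is at most $(L+1)e^{-m/(48c)}$. This is at most $1/n$ when $\gamma\le1/96$, because $L+1\le n$ and $m\ge\ln^2n$.

Fix an integer $s$ with $1\le s<B$, and let $j$ be the index with $W_j<s\le W_{j+1}$, taking $j=1$ if $s=1$. A voter with $r(w)\le s<r(x)$ must have $\tau\in C_j\cup E$. Every voter with $|\tau|<1/(2c)$ has $r(x)\le s<r(w)$, and these voters are more numerous. So $x$ has rank at most $s$ in at least as many lists as $w$ does. The same holds trivially for $s\ge B$. Finally, the largest rank of $w$ exceeds $B$. Hence $x$ dominates $w$.

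A symmetric nondecreasing function now gives $x$ a score at most that of $w$. The score is smaller if the function is strictly increasing. Since $w$ is the only point that is not $c$-far, the last two assertions follow. $\square$

The event in Theorem 9 does not depend on the aggregation function. So the bound also holds when the function is chosen at random, or after seeing the lists, as in PRODRANK.

## 4. CONCLUSIONS

Ranking by random projections and taking the median gives a nontrivial guarantee in every dimension. The guarantee is $\exp(\Theta(\log^{3/4}n))$ with the number of voters originally proposed, and adding voters first improves it and then destroys it. Given $C\log^2n$ voters, a truncated product of the same list entries achieves $O(\log n)$. This is optimal, up to a constant factor, among symmetric monotone functions with that many voters or more. The lower bound does not apply to rules that compare candidates head to head, or that use projected distances as in [1].

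Our results concern the worst case, and we have not optimized the constants. The databases of Proposition 6 have high dimension, so the ratio of the median with few voters in a fixed dimension remains to be determined. It would also be interesting to know whether some symmetric monotone function achieves $O(\log n)$ with only $O(\log n)$ voters.
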